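# Exact Worst-Case Cost of Cooperation in Long-Memory Diffusion RLS for Unsynchronized Cyclostationary Colored Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion RLS (DRLS) algorithm has been reported to outperform non-cooperative RLS for cyclostationary colored inputs, but the range in which it must do so is unknown. This letter determines that range for amplitude-modulated Gaussian inputs of period $T$ in the long-memory limit. In this limit the forgetting factor $\lambda$ tends to one, while the network, the filter length, the power waveforms and $\tau=T\ln(1/\lambda)$ stay fixed. For $K$ nodes and a primitive doubly stochastic combination matrix, we compute the exact worst-case ratio between the limiting mean-square deviations (MSD) of the two algorithms. For $K\ge3$ it grows exponentially in $\tau$, and for large $K$ it exceeds one beyond $\tau\approx\ln K$. For identical nodes with narrow, mutually delayed pulses, no fixed primitive combination matrix retains a nonvanishing gain once $K\tau^2e^{-\tau}\to0$ with $\tau\to\infty$. The lower bounds hold for the ordinary MSD of the actual algorithm. The upper bounds hold in probability for its MSD given the inputs.

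## I. Introduction

Distributed adaptive filters exchange estimates in order to average out measurement noise [1]. For stationary data and slow adaptation, $K$ statistically identical nodes can divide their steady-state MSD by $K$ in this way [2], [3]. Many sensors, however, are excited periodically and at different times.

The DRLS algorithm was introduced in [4], and a version that exchanges only estimates was used in [5]. Cyclostationary inputs were treated for a single RLS filter in [6] and for diffusion LMS in [7]. Gao, Chen and Richard [8] derived a transient MSD model of DRLS for cyclostationary colored inputs, and DRLS outperformed non-cooperative RLS in their experiments with pulsed input power. The closest negative result is due to Liu and Li [9]. They constructed deterministic regressors for which DRLS without forgetting diverges although every isolated node converges. Stability under cooperative excitation was proved in [10] for a variant that also exchanges covariance matrices. In distributed optimization, unequal adaptive step sizes can cause divergence [11], and periodically switching graphs can remove the linear speedup [12].

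None of these works determines how much accuracy DRLS can lose while it remains stable. We answer this question for the input model of [8] in the long-memory limit, without assuming temporally independent regressors. With primitive doubly stochastic weights and $K\ge3$, the worst ratio of cooperative to non-cooperative limiting MSD is exactly
$$\Gamma_K(\tau)=\frac{e^{(1-2/K)\tau}-1}{(K-2)(1-e^{-\tau})},\tag{1}$$
whereas synchronized nodes always give $1/K$. For independent uniform phases we find the exact worst expected ratio when $K\ge12\tau+6$. We then prove a lower bound for all fixed primitive combination matrices, including those tuned to the phases. The limit theorem adapts classical averaging [13], the reduction of a network to its centroid [3], and the usual treatment of random affine recursions [14]. The loss is related to the known inefficiency of stochastic approximation with gain $q/n$ and $q\le1/2$ [15]. To our knowledge, the extremal results are new.

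## II. Preliminaries and DRLS Algorithm

### A. Distributed system model

Each of $K\ge2$ nodes observes
$$d_{k,n}=\mathbf x_{k,n}^\top\mathbf w^\star+z_{k,n},\qquad \mathbf x_{k,n}=[x_{k,n},\dots,x_{k,n-L+1}]^\top .$$
The noise samples are centered, mutually independent and independent of the inputs, with variances $\sigma_{z,k}^2>0$. Fix $\tau>0$. For an integer period $T$, set
$$\epsilon=\tau/T,\qquad \lambda=e^{-\epsilon},\qquad x_{k,n}=\sqrt{r_k(n\epsilon)}\,u_{k,n},\quad n\in\mathbb Z .$$
The *profile* $r_k$ is $\tau$-periodic and piecewise continuous, with finitely many jumps per period and a positive infimum. The sequences $u_k$ are mutually independent, centered, stationary and Gaussian, with spectral densities bounded above and away from zero. Their $L\times L$ autocorrelation matrices are denoted by $\mathbf R_{u,k}$. This covers the pulsed autoregressive inputs of [8].

### B. Diffusion RLS algorithm

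Let $\mathbf X_{k,n}=\mathbf x_{k,n}\mathbf x_{k,n}^\top$. Starting from deterministic estimates and $\boldsymbol\Phi_{k,0}=\delta\mathbf I_L$ with $\delta>0$, the algorithm of [8] is
$$\begin{aligned}
\boldsymbol\Phi_{k,n}&=\lambda\boldsymbol\Phi_{k,n-1}+\mathbf X_{k,n},\qquad \mathbf P_{k,n}=\boldsymbol\Phi_{k,n}^{-1},\\
\boldsymbol\psi_{k,n}&=\mathbf w_{k,n-1}+\mathbf P_{k,n}\mathbf x_{k,n}(d_{k,n}-\mathbf x_{k,n}^\top\mathbf w_{k,n-1}),\\
\mathbf w_{k,n}&=\textstyle\sum_\ell a_{\ell k}\boldsymbol\psi_{\ell,n}.
\end{aligned}$$
The matrix $\mathbf A=[a_{\ell k}]$ is left-stochastic. Non-cooperative RLS is the case $\mathbf A=\mathbf I_K$.

## III. Worst-Case Performance Analysis

The following assumption applies to DRLS throughout.

**A1.** The matrix $\mathbf A$ is primitive, with Perron vector $\mathbf p=\mathbf A\mathbf p$ and $\sum_kp_k=1$. As $T\to\infty$, only $\epsilon$ and $\lambda$ change.

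Let $\widetilde{\mathbf w}_n=\mathrm{col}\{\mathbf w_{k,n}-\mathbf w^\star\}$, $\mathcal A=\mathbf A^\top\otimes\mathbf I_L$ and $\boldsymbol\Pi=\mathbf 1\mathbf p^\top\otimes\mathbf I_L$. On $\mathbb R^{KL}$ we use the norm $\max_k\|\mathbf v_k\|_2$. Then $\|\mathcal A\|=\|\boldsymbol\Pi\|=1$ and $\|\mathcal A^j-\boldsymbol\Pi\|\le C\varrho^j$ for some $\varrho<1$. Constants $C$ do not depend on $T$ or $n$. Define
$$\mathbf G_n=\mathrm{diag}\{\epsilon^{-1}\mathbf P_{k,n}\mathbf X_{k,n}\},\qquad
\mathbf S_n=\mathrm{diag}\{\epsilon^{-2}\sigma_{z,k}^2\mathbf P_{k,n}\mathbf X_{k,n}\mathbf P_{k,n}\}.$$
With $\mathbf B_n=\mathcal A(\mathbf I-\epsilon\mathbf G_n)$, the error satisfies
$$\widetilde{\mathbf w}_n=\mathbf B_n\widetilde{\mathbf w}_{n-1}+\mathcal A\,\mathrm{col}\{\mathbf P_{k,n}\mathbf x_{k,n}z_{k,n}\}.$$
Hence $\mathbf K_n=\mathbb E\{\widetilde{\mathbf w}_n\widetilde{\mathbf w}_n^\top\mid\text{inputs}\}$ obeys the exact recursion
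$$\mathbf K_n=\mathbf B_n\mathbf K_{n-1}\mathbf B_n^\top+\epsilon^2\mathcal A\mathbf S_n\mathcal A^\top.\tag{2}$$
The conditional MSD is $M_n=\mathrm{tr}\,\mathbf K_n/K$, and $\mathrm{MSD}_n=\mathbb E M_n$. The model [8, eq. (42)] is (2) with every $\mathbf X_{k,n}$ replaced by its mean, including inside $\mathbf P_{k,n}$.

The limit is expressed through
$$\phi_k(t)=\int_{-\infty}^te^{s-t}r_k(s)\,ds,\qquad g_k=\frac{r_k}{\phi_k},\qquad h_k(s,t)=\int_s^tg_k,\qquad H=\sum_kp_kh_k .$$
Since $\phi_k'=r_k-\phi_k$,
$$h_k(s,t)=t-s+\ln\frac{\phi_k(t)}{\phi_k(s)},\qquad h_k(t-\tau,t)=\tau.\tag{3}$$
Finally, put $\nu_k=\sigma_{z,k}^2\,\mathrm{tr}\,\mathbf R_{u,k}^{-1}$ and
$$\mathbf G(t)=\mathrm{diag}\{g_k(t)\mathbf I_L\},\qquad \mathbf S(t)=\mathrm{diag}\Big\{\sigma_{z,k}^2\frac{g_k(t)}{\phi_k(t)}\mathbf R_{u,k}^{-1}\Big\}.$$

### A. One-period weight error analysis

Write $\boldsymbol\Psi_{n,j}=\mathbf B_n\cdots\mathbf B_{j+1}$, with $\boldsymbol\Psi_{n,n}=\mathbf I$. Iterating (2) over one period gives
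$$\mathbf K_n=\boldsymbol\Psi_{n,n-T}\mathbf K_{n-T}\boldsymbol\Psi_{n,n-T}^\top+\epsilon\mathbf Q_n,\qquad
\mathbf Q_n=\epsilon\sum_{j=n-T+1}^n\boldsymbol\Psi_{n,j}\mathcal A\mathbf S_j\mathcal A^\top\boldsymbol\Psi_{n,j}^\top.\tag{4}$$
The *steady versions* of these matrices are obtained by using $\boldsymbol\Phi_{k,n}=\sum_{j\ge0}\lambda^j\mathbf X_{k,n-j}$.

*Lemma 1* (One-period limit). For the steady versions, as $T\to\infty$,
$$\boldsymbol\Psi_{n,n-T}\to e^{-\tau}\boldsymbol\Pi,\qquad
\mathbf Q_n-\int_{n\epsilon-\tau}^{n\epsilon}e^{-2H(s,n\epsilon)}\,\boldsymbol\Pi\mathbf S(s)\boldsymbol\Pi^\top ds\to\mathbf 0$$
in probability, uniformly in $n$. For large $T$, the variables $\ln^+\|\boldsymbol\Psi_{n,n-T}\|$ and $\ln^+\mathrm{tr}\,\mathbf Q_n$ are bounded in $L^{3/2}$.

*Proof:* All estimates below are uniform in $n$.

*Step 1: inverse moments.* Let $\mathbf W_{k,n}=\sum_{0\le j<T}\lambda^j\mathbf X_{k,n-j}\preceq\boldsymbol\Phi_{k,n}$. This window contains $m=\lfloor T/(L(L+8))\rfloor$ disjoint groups, each made of $L+8$ regressors spaced $L$ apart. The entries of one group are distinct input samples, so their covariance lies between two fixed positive multiples of the identity. Their density is therefore at most a constant times a fixed i.i.d. Gaussian density.

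For a standard $L\times L$ Wishart matrix with $L+8$ degrees of freedom, each diagonal entry of the inverse is distributed as $1/\chi_9^2$ [16], which has a finite fourth moment. Thus the least eigenvalue $\kappa_i$ of the sum of the $\mathbf X_{k,j}$ over group $i$ satisfies $\mathbb E\kappa_i^{-4}\le C$. The least eigenvalue of $\mathbf W_{k,n}$ is at least $e^{-\tau}\sum_i\kappa_i$. Jensen's inequality $(m^{-1}\sum_i\kappa_i)^{-4}\le m^{-1}\sum_i\kappa_i^{-4}$ then gives, for large $T$,
$$\mathbb E\|\epsilon^{-1}\mathbf W_{k,n}^{-1}\|^4\le C.\tag{5}$$
By Hölder's inequality, $\mathbf G_n$ and $\mathbf S_n$ are bounded in $L^{3/2}$.

*Step 2: averaging.* The autocovariance of $u_k$ is square-summable. The Gaussian fourth-moment formula therefore yields, for deterministic $c_j$,
$$\mathbb E\Big\|\sum_jc_j(\mathbf X_{k,j}-\mathbb E\mathbf X_{k,j})\Big\|^2\le C\sum_jc_j^2 .$$
Also, $\mathbb E\mathbf X_{k,j}-r_k(j\epsilon)\mathbf R_{u,k}$ is bounded, and it tends to zero uniformly outside $O(1)$ indices per period. These two facts give $\epsilon\boldsymbol\Phi_{k,n}-\phi_k(n\epsilon)\mathbf R_{u,k}\to\mathbf 0$ in $L^2$. Together with (5), this implies
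$$\epsilon^{-1}\mathbf P_{k,n}-\phi_k(n\epsilon)^{-1}\mathbf R_{u,k}^{-1}\to\mathbf 0\quad\text{in }L^3 .$$
Making this substitution changes $\mathbf G_j$ and $\mathbf S_j$ by $o(1)$ in $L^1$. The same two facts now show that
$$\epsilon\sum_{j\in\mathcal I}(\mathbf G_j-\mathbf G(j\epsilon))\to\mathbf 0,\qquad
\epsilon\sum_{j\in\mathcal I}(\mathbf S_j-\mathbf S(j\epsilon))\to\mathbf 0\tag{6}$$
in $L^1$, uniformly over deterministic intervals $\mathcal I\subset(n-T,n]$.

The maxima over $\mathcal I$ of the norms in (6) also tend to zero. To see this, cut the period into $b$ nearly equal blocks. Whole blocks are covered by (6). By Hölder's inequality, a partial block contributes at most $(\tau/b+\epsilon)^{1/3}$ times one common variable that is bounded in $L^{3/2}$. Let $T\to\infty$ and then $b\to\infty$.

*Step 3: consensus.* Over the period, let $Z=\epsilon\sum_j\|\mathbf G_j\|$ and $\gamma=\epsilon\max_j(\|\mathbf G_j\|+\|\mathbf S_j\|)$. Then $Z$ is bounded in $L^{3/2}$ and $\mathbb E\gamma^{3/2}\le CT\epsilon^{3/2}\to0$. The matrices $\mathbf U_j=\boldsymbol\Psi_{n,j}$ satisfy $\|\mathbf U_j\|\le e^Z$. With the moment bound on $\mathbf S_j$, this proves the last assertion of the lemma. They also satisfy
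$$\mathbf U_j=\mathcal A^{n-j}-\epsilon\sum_{i=j+1}^n\mathbf U_i\mathcal A\mathbf G_i\mathcal A^{i-1-j}.$$
Multiplying on the right by $\mathbf I-\boldsymbol\Pi$ gives
$$\|\mathbf U_j(\mathbf I-\boldsymbol\Pi)\|\le C\varrho^{n-j}+Ce^Z\gamma .$$
Multiplying instead by $\boldsymbol\Pi$ shows that $\mathbf V_j=\mathbf U_j\boldsymbol\Pi$ has total variation at most $Ze^Z$, and that
$$\mathbf V_j=\boldsymbol\Pi-\epsilon\sum_{i=j+1}^n\mathbf V_i\mathbf G_i\boldsymbol\Pi+O\big(\gamma(1+Ze^Z)\big).$$
By summation by parts and Step 2, we may replace $\mathbf G_i$ by $\mathbf G(i\epsilon)$ with an error that is $o_P(1)$ uniformly in $j$. Moreover, $\mathbf V_i\mathbf G(t)\boldsymbol\Pi=\sum_kp_kg_k(t)\mathbf V_i$. The discrete Gronwall inequality then gives
$$\|\mathbf U_j-e^{-H(j\epsilon,n\epsilon)}\boldsymbol\Pi\|\le C\varrho^{n-j}+o_P(1)$$
uniformly in $j$. Taking $j=n-T$ proves the first limit.

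Inserting this estimate into (4) gives
$$\mathbf Q_n=\epsilon\sum_je^{-2H(j\epsilon,n\epsilon)}\boldsymbol\Pi\mathbf S_j\boldsymbol\Pi^\top+O(\gamma)+o_P(1).$$
A second summation by parts, using (6), proves the second limit. ∎

### B. Mean-square weight error analysis

Summing the limiting contributions of all past periods leads to
$$D(t)=\sum_kp_k^2\nu_k\int_{-\infty}^te^{-2H(s,t)}\frac{g_k(s)}{\phi_k(s)}\,ds,\qquad
N(t)=\frac1K\sum_k\nu_k\int_{-\infty}^te^{-2h_k(s,t)}\frac{g_k(s)}{\phi_k(s)}\,ds.\tag{7}$$
Both functions are continuous and $\tau$-periodic. Their period averages are denoted by $\bar D$ and $\bar N$.

*Theorem 1* (Long-memory MSD).

(a) For DRLS and every $\eta>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Pr\{|M_n/\epsilon-D(n\epsilon)|>\eta\}=0 .$$
The MSD predicted by the model of [8] has the same limit.

(b) For DRLS, $\liminf_{T}\liminf_{n}\,[\mathrm{MSD}_n/\epsilon-D(n\epsilon)]\ge0$.

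(c) For non-cooperative RLS, $\lim_{T}\limsup_{n}|\mathrm{MSD}_n/\epsilon-N(n\epsilon)|=0$.

*Proof:* Fix a large $T$. For $n\ge T$, the actual and steady $\boldsymbol\Phi_{k,n}$ both dominate $\mathbf W_{k,n}$, and they differ by $\lambda^n$ times a fixed random matrix. By (5) and the Borel–Cantelli lemma, $\|\mathbf W_{k,n}^{-1}\|$ and $\|\mathbf X_{k,n}\|$ are $O(n)$ almost surely. The matrices $\boldsymbol\Psi_{n,n-T}$ and $\mathbf Q_n$ are polynomials of fixed degree in the $\mathbf P_{k,j}$ and $\mathbf X_{k,j}$. Hence the differences between their actual and steady versions tend to zero almost surely as $n\to\infty$.

Choose $C_0$ so that $C_0^2-1$ bounds the trace of the integral in Lemma 1. Along a progression $n_m=n_0+mT$, define
$$Y_m=\max\Big\{0,\ \tau+\ln\|\boldsymbol\Psi_{n_m,n_m-T}\|,\ \tfrac12\ln\big(\mathrm{tr}\,\mathbf Q_{n_m}/C_0^2\big)\Big\}.$$
Its steady version $Y_m^\circ$ is stationary in $m$, and $Y_m-Y_m^\circ\to0$ almost surely. Lemma 1 gives $\mathbb EY_0^\circ\to0$ as $T\to\infty$, uniformly in $n_0$.

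For a nonnegative stationary sequence, the maximal ergodic inequality [17] states that $\Pr\{\sup_jj^{-1}\sum_{i=1}^jY_i^\circ>c\}\le\mathbb EY_0^\circ/c$. Apply it backward in time with $c=\tau/4$. Since
$$\max_{1\le j\le m}\frac1j\sum_{i=m-j+1}^m|Y_i-Y_i^\circ|\to0\quad\text{almost surely},$$
the event
$$\mathcal E_m=\Big\{\sum_{i=m-j+1}^mY_i\le j\tau/2\ \text{ for all }1\le j\le m\Big\}$$
satisfies $\limsup_m\Pr(\mathcal E_m^c)\le4\,\mathbb EY_0^\circ/\tau$.

Let $\zeta_m^2=\epsilon^{-1}\mathbb E\{\|\widetilde{\mathbf w}_{n_m}\|^2\mid\text{inputs}\}$. Minkowski's inequality gives $\zeta_m\le e^{Y_m}(e^{-\tau}\zeta_{m-1}+C_0)$. On $\mathcal E_m$, therefore,
$$\zeta_m\le e^{-m\tau/2}\zeta_0+C_0e^\tau\sum_{j\ge1}e^{-j\tau/2}.$$
It follows that $\mathrm{tr}\,\mathbf K_n/\epsilon\le C$ with probability tending to one, as $n\to\infty$ and then $T\to\infty$.

Now iterate (4) over a fixed number $j$ of periods and divide by $\epsilon$. By Lemma 1, the term containing $\mathbf K_{n-jT}$ has trace at most $Ce^{-2j\tau}$ with probability tending to one. The trace of the remaining terms, divided by $K$, approaches $D(n\epsilon)$ with its integrals truncated to $j$ periods. Letting $j\to\infty$ proves (a). The argument also applies with each $\mathbf X_{k,n}$ replaced by its mean, in which case (5) is immediate.

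Part (b) follows from (a), because $M_n\ge0$ and $D$ is bounded. For (c), the proof of (a) applies to a single node. There
$$\widetilde{\mathbf w}_n=\mathbf P_n\Big(\lambda^n\delta\,\widetilde{\mathbf w}_0+\sum_{j=1}^n\lambda^{n-j}\mathbf x_jz_j\Big),$$
so $M_n\le C\|\mathbf P_n\|^2+\sigma_z^2\,\mathrm{tr}\,\mathbf P_n$. By (5), $M_n/\epsilon$ is bounded in $L^2$ for $n\ge T$, and the expectations converge. ∎

Every lower bound on $\bar D/\bar N$ below is thus an asymptotic lower bound on the ratio of the ordinary period-averaged MSDs.

### C. Arbitrary power profiles

If the profiles are proportional to one another, then all $h_k$ equal $H$. A doubly stochastic $\mathbf A$ then gives $D=N/K$, whatever the waveform and the period.

For general profiles, (3) allows each integral in (7) to be restricted to $[t-\tau,t]$ and multiplied by $(1-e^{-2\tau})^{-1}$. On this interval, substitute $y=h_k(s,t)\in[0,\tau]$. The age $t-s$ is an increasing function $a_k(y)$, and (3) gives $1/\phi_k(s)=e^{y-a_k(y)}/\phi_k(t)$. Hence, for $0\le q\le1$,
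$$J_k(q,t):=\int_{t-\tau}^te^{-2qh_k(s,t)}\frac{g_k(s)}{\phi_k(s)}\,ds=\frac1{\phi_k(t)}\int_0^\tau e^{(1-2q)y}e^{-a_k(y)}\,dy.\tag{8}$$
Define
$$\mu(q)=\int_0^\tau e^{(1-2q)y}dy,\qquad f(q)=q^2\,\frac{\mu(q)}{\mu(1)} .$$
Under the probability density $e^{-y}/\mu(1)$ on $[0,\tau]$, the increasing function $e^{2(1-q)y}$ and the decreasing function $e^{-a_k(y)}$ have nonpositive covariance (Chebyshev's inequality). Therefore
$$J_k(q,t)\le\frac{\mu(q)}{\mu(1)}\,J_k(1,t).\tag{9}$$
Since $\mu(0)=e^\tau\mu(1)$ and $e^{-2q\tau}\mu(0)\le\mu(q)\le\mu(0)$, we also have
$$e^{(1-2q)\tau}\le\mu(q)/\mu(1)\le e^\tau.\tag{10}$$

Equality in (9) requires $a_k$ to be constant, which points to narrow pulses. Consider the two-level profiles with duty cycle $\alpha$ and distinct phases $\theta_k\in[0,\tau)$,
$$r_k(t)=\alpha+\frac{1}{\alpha\tau}\,\mathbb 1\{(t-\theta_k)\bmod\tau<\alpha\tau\}.\tag{11}$$
Fix $t$ different from every phase modulo $\tau$. Label the nodes so that the ages $b_k=(t-\theta_k)\bmod\tau$ increase with $k$, and let $\pi_k=p_1+\dots+p_{k-1}$.

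We have $\phi_k\ge e^{-\tau}$, so $g_k\le\alpha e^\tau$ outside the pulses. As $\alpha\to0$, the whole mass $\tau$ of $g_k$ over a period thus concentrates on the pulse. Consequently $a_k(y)\to b_k$ for $0<y<\tau$. At the corresponding time $s$, $h_\ell(s,t)$ tends to $\tau$ for $\ell<k$ and to $0$ for $\ell>k$. Also $\phi_k(t)\to e^{-b_k}/(1-e^{-\tau})$. The substitution in (8) and bounded convergence give
$$D(t)\to\tanh(\tau/2)\sum_k\nu_kf(p_k)e^{-2\tau\pi_k},\qquad N(t)\to\frac{\tanh(\tau/2)}K\sum_k\nu_k.\tag{12}$$
Because $\int_{t-\tau}^tg_k/\phi_k\le\tau e^\tau$, both functions are bounded uniformly in $\alpha$, $t$ and the phases. So (12) may be averaged over time and over phases.

*Theorem 2* (Exact worst case). For all profiles, all noise variances and all $t$,
$$D(t)\le K\max_kf(p_k)\,N(t).$$
The constant equals the supremum of $\bar D/\bar N$ over profiles and noise variances. For doubly stochastic $\mathbf A$ it is $\Gamma_K(\tau)$ of (1), with $\Gamma_2(\tau)=\tau/(2-2e^{-\tau})$. The function $\Gamma_K$ increases from $1/K$ to infinity and equals one at a unique $\tau_K$. For $K\ge3$,
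$$\ln K\le\tau_K\le\frac K{K-2}\ln K .$$

*Proof:* Using $H\ge p_kh_k$ and then (9),
$$(1-e^{-2\tau})D(t)\le\sum_kp_k^2\nu_kJ_k(p_k,t)\le\sum_kf(p_k)\nu_kJ_k(1,t).$$
Since $(1-e^{-2\tau})N(t)=K^{-1}\sum_k\nu_kJ_k(1,t)$, the bound follows.

For sharpness, choose a node that maximizes $f(p_k)$. In (11), place all other phases within a distance $\eta$ before its phase. This node then has the most recent pulse during a fraction at least $1-\eta/\tau$ of the period. Apply (12), and let $\eta$ and the other noise variances tend to zero.

For doubly stochastic $\mathbf A$ we have $p_k=1/K$, and the constant is $\mu(1/K)/(K\mu(1))=\Gamma_K$. The product $K\Gamma_K$ is the mean of $e^{2(1-1/K)y}$ under $e^{-y}/\mu(1)$, so it increases strictly with $\tau$. Its limits follow from the explicit formula, and (10) locates $\tau_K$. ∎

The loss is not an instability. By Lemma 1, the one-period transition matrix tends to $\lambda^T\boldsymbol\Pi$ for all profiles. Nor is information missing, since averaging the outputs of the non-cooperative filters without feedback gives $N/K$. At the start of a pulse, a node has little stored information and makes noisy updates. Alone, it would correct them during the rest of the pulse. The combination step multiplies the correction rate by $p_k$, so much of this noise stays in the network.

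### D. Independent phases

The extremal example above uses unequal nodes and chosen phases, but a large loss requires neither. For equal $\nu_k$ and doubly stochastic $\mathbf A$, (12) gives, for *any* distinct phases,
$$\frac{\bar D}{\bar N}\to\Lambda_K(\tau):=\bar\beta\,\Gamma_K(\tau),\qquad
\bar\beta:=\frac{1-e^{-2\tau}}{K(1-e^{-2\tau/K})}\ge\frac{1-e^{-2\tau}}{2\tau}\ge\frac1{1+2\tau}.\tag{13}$$

*Theorem 3* (Worst case for independent phases). Let $\mathbf A$ be doubly stochastic. Delay the profiles by independent phases, uniform on $[0,\tau)$. Let $\Lambda_K^*(\tau)$ be the supremum of $\mathbb E_\theta\bar D/\bar N$ over all profiles and noise variances. Then
$$\Lambda_K\le\Lambda_K^*\le e^{2\tau/K}\Lambda_K,\qquad\text{and}\qquad \Lambda_K^*=\Lambda_K\ \text{ if }K\ge12\tau+6 .$$
In particular, if $K\to\infty$ and $\tau=\ln(2K\ln K)+b$ with $b$ fixed, then $\Lambda_K^*\to e^b$.

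*Proof:* Note that $\bar N$ does not depend on the phases. The lower bound is (13).

Put $q=1/K$. For $0\le a\le\tau$, the random variable $h_\ell(t-a,t)$ lies in $[0,\tau]$ and has mean $a$. Bounding the exponential by its chord and using independence,
$$\mathbb E_\theta\prod_{\ell\ne k}e^{-2qh_\ell(t-a,t)}\le\beta(a):=\Big[1-\frac a\tau(1-e^{-2q\tau})\Big]^{K-1}.$$
The mean of $\beta$ on $[0,\tau]$ is $\bar\beta$. Moreover, $0\le\beta-\beta'\le1+2q(K-1)\le3$.

Let $\langle\cdot\rangle$ denote the average over one period of $t$, and set
$$E_k(q,\beta)=\Big\langle\int_{t-\tau}^te^{-2qh_k(s,t)}\beta(t-s)\frac{g_k(s)}{\phi_k(s)}\,ds\Big\rangle .$$
Then
$$\frac{\mathbb E_\theta\bar D}{\bar N}\le q\max_k\frac{E_k(q,\beta)}{E_k(1,1)}.\tag{14}$$
We drop the index $k$. By Fubini's theorem, periodicity and (9),
$$E(q,\beta)\le E(0,\beta)=\bar\beta\langle J(0,t)\rangle\le\bar\beta e^\tau E(1,1).$$
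With (10), this proves the general upper bound.

For the exact value, let $\xi_a=e^{h(t-a,t)}=e^a\phi(t)/\phi(t-a)$. It increases from $1$ to $e^\tau$ as $a$ runs over $[0,\tau]$. Draw $t$ from one period with density proportional to $1/\phi(t)$, and write $\mathbb E'$ for the expectation. Periodicity gives the identity
$$\mathbb E'\xi_a=e^a.\tag{15}$$
Define $F_q$ and $\Delta_q$ by
$$F_q(\xi)=\int_1^\xi v^{-2q}dv=\mu(q)\Big[\frac{\xi-1}{e^\tau-1}+\Delta_q(\xi)\Big],$$
so that $\Delta_q(1)=\Delta_q(e^\tau)=0$. By (3),
$$E(q,\beta)=\langle1/\phi\rangle\,\mathbb E'\int_0^\tau e^{-a}\beta(a)\,dF_q(\xi_a).$$
Evaluate the linear part of $F_q$ with (15), and integrate the remainder by parts:
$$\frac{E(q,\beta)}{\mu(q)\langle1/\phi\rangle}=\frac{\tau\bar\beta}{e^\tau-1}+\int_0^\tau e^{-a}\big(\beta(a)-\beta'(a)\big)\,\mathbb E'\Delta_q(\xi_a)\,da.\tag{16}$$
The same identity holds for $E(1,1)$, with $q$, $\beta$ and $\bar\beta$ all replaced by $1$.

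It remains to compare $\Delta_q$ with
$$\Delta_1(\xi)=\frac{\xi-1}{e^\tau-1}\Big(\frac{e^\tau}\xi-1\Big).$$
We have $F_q(\xi)=(\xi-1)\int_0^1[1+v(\xi-1)]^{-2q}dv$. Also $1+v(e^\tau-1)\le(e^\tau/\xi)[1+v(\xi-1)]$ for $v\in[0,1]$ and $1\le\xi\le e^\tau$. Therefore
$$\Delta_q(\xi)\le\frac{\xi-1}{e^\tau-1}\Big[\Big(\frac{e^\tau}\xi\Big)^{2q}-1\Big]\le2q\,\Delta_1(\xi),$$
where the last step is Bernoulli's inequality with $2q\le1$.

If $K\ge12\tau+6$, then $6q\le\bar\beta$ by (13), and so $(\beta-\beta')\Delta_q\le\bar\beta\Delta_1$. Now (16) gives $E(q,\beta)/\mu(q)\le\bar\beta E(1,1)/\mu(1)$, and (14) gives $\Lambda_K^*\le\Lambda_K$.

In the final regime, $\Gamma_K\sim e^\tau/K$ and $\bar\beta\sim1/(2\tau)$, which proves the last claim. ∎

### E. Arbitrary combination matrices

For stationary data, tuning the combination weights improves performance [2]. The next result limits what tuning can achieve here, even on a complete graph with known phases.

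*Theorem 4* (Lower bound for all fixed weights). Let the $\nu_k$ be equal, and let the profiles be (11) with distinct phases. Then
$$\lim_{\alpha\to0}\ \inf_{\mathbf A}\frac{\bar D}{\bar N}\ \ge\ \frac{1-o(1)}{1+K\tau^2e^{-\tau}}.\tag{17}$$
The infimum is over all primitive left-stochastic matrices, and $o(1)\to0$ as $\tau\to\infty$, uniformly in $K$ and the phases. If $K\tau^2e^{-\tau}$ stays bounded, there are phases for which (17) is an equality up to a factor $1+o(1)$.

*Proof:* The bounds $0\le h_k\le\tau$ and $\int g_k/\phi_k\le\tau e^\tau$ over one period show that $\bar D$ is Lipschitz in $\mathbf p$, uniformly in $\alpha$. The time average of (12) therefore converges uniformly in $\mathbf p$. It suffices to bound, for every ordering of the nodes,
$$R=\sum_kf(p_k)e^{-2\tau\pi_k}.$$
Put $c=\tau^2e^{-\tau}$ and $\omega_k=e^{-\tau\pi_k}-e^{-\tau\pi_{k+1}}\le\tau p_ke^{-\tau\pi_k}$. If $p_k\le\tau^{-2}$, then (10) gives
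$$f(p_k)e^{-2\tau\pi_k}\ge e^{-2/\tau}\omega_k^2/c .$$

For larger weights, $f(q)\ge1-o(1)$ uniformly on $[\tau^{-2},1]$. On $[\tau^{-2},1/4]$, (10) gives $f(q)\ge\tau^{-4}e^{\tau/2}$. On $[1/4,1]$ we have $f(q)\ge q^2\mu(q)$. As $\tau\to\infty$, this quantity increases to $q^2/(2q-1)\ge1$ if $q>1/2$, and to infinity otherwise. Dini's theorem, applied to $\min\{1,q^2\mu(q)\}$, gives uniformity.

Let $j$ be the first index with $p_j>\tau^{-2}$. Since $\sum_{k<j}\omega_k+e^{-\tau\pi_j}=1$, the Cauchy–Schwarz inequality gives
$$R\ge(1-o(1))\Big(\sum_{k<j}\frac{\omega_k^2}c+e^{-2\tau\pi_j}\Big)\ge\frac{1-o(1)}{1+Kc}.$$
If there is no such index, then $\sum_k\omega_k=1-e^{-\tau}$ gives $R\ge(1-o(1))/(Kc)$. This proves (17).

For sharpness, cluster the phases so that one ordering holds during all but an arbitrarily small part of the period. For that ordering, define $\mathbf p$ by
$$e^{-\tau\pi_k}=\frac{1+(K-k)c}{1+(K-1)c},\qquad 1\le k\le K,$$
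and take $\mathbf A=\mathbf p\mathbf 1^\top$. Because $Kc$ is bounded, $p_K=1-\pi_K\to1$, and so $f(p_K)\to1$. For $k<K$, we have $\tau p_ke^{-\tau\pi_k}\le c(1+c)/(1+(K-1)c)$, and (10) gives $f(p_k)\le(\tau p_k)^2/c$. Hence
$$R\le\frac{(K-1)c(1+c)^2+f(p_K)}{(1+(K-1)c)^2}=\frac{1+o(1)}{1+Kc}.\qquad∎$$

## IV. Examples

The experiments of [8] use $K=20$, $\lambda=0.995$ and periods up to $T=512$. The table lists ratios $\bar D/\bar N$ for doubly stochastic weights at the corresponding values of $\tau$ and at two longer periods. The entries are values of the limit formulas, not simulations or finite-$T$ guarantees.

| $T$ | $\tau$ | Synchronized nodes | Identical nodes, delayed narrow pulses ($\Lambda_{20}$) | Worst case ($\Gamma_{20}$) |
|---|---|---|---|---|
| 32 | 0.16 | 0.05 | 0.050 | 0.058 |
| 512 | 2.57 | 0.05 | 0.12 | 0.55 |
| 1024 | 5.13 | 0.05 | 0.70 | 5.6 |
| 2048 | 10.27 | 0.05 | 45 | 570 |

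The break-even point is $\tau_{20}\approx3.23$, which corresponds to $T\approx644$. The slowest modulation tested in [8] thus lies just inside the range where the limit guarantees a gain.

An exponential loss also occurs at the duty cycle $1/2$ used in [8].

*Proposition 1* (Square waves). Let $\tau\ge2$, and let $r=1$ on $[0,\tau/2)$ and $r=e^{-\tau}$ on $[\tau/2,\tau)$. For equal $\nu_k$, independent uniform delays of this profile, and doubly stochastic $\mathbf A$,
$$\frac{\mathbb E_\theta\bar D}{\bar N}\ge\frac{e^{(1/2-1/K)\tau}}{54K\tau}.$$

*Proof:* Take $\nu_k=1$ and $q=1/K$. By (3) and (7), an isolated node has limiting MSD
$$v(t)=\phi(t)^{-2}\int_{-\infty}^te^{2(s-t)}r(s)\,ds\le1/\phi(t).$$
On the first half-period $1/\phi=g$, so $v$ has integral at most $\tau$ there. On the second half-period, $\phi(t)\ge\frac12e^{\tau/2-t}$ and $v'\le r/\phi^2$. Together with $v(\tau/2)\le2$, this gives $v\le4$. Hence $\bar N\le3$.

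By Jensen's inequality, the other nodes contribute an expected factor of at least $e^{-2(1-q)(t-s)}$ in (7). By (3) and $\phi\le1$, we have $e^{-2qh(s,t)}\ge e^{-2q(t-s)}\phi(s)^{2q}$. Integrating over $t\ge s$ gives
$$\mathbb E_\theta\bar D\ge\frac q{2\tau}\int_0^\tau r(s)\,\phi(s)^{2q-2}ds .$$
Since $\phi(0)\le2e^{-\tau/2}$ and $\phi'\le1$, we have $\phi\le3e^{-\tau/2}$ on $[0,e^{-\tau/2}]$, where $r=1$. The integral is therefore at least $e^{(1/2-q)\tau}/9$. ∎

## V. Conclusion

This letter determined how far the advantage of DRLS reported in [8] extends in the long-memory limit. With primitive doubly stochastic weights, the limiting MSD is guaranteed not to exceed the non-cooperative one exactly when $T\ln(1/\lambda)\le\tau_K$. For large $K$, this threshold is $\ln K+o(1)$, and averaging over independent phases moves it only to $\ln(2K\ln K)+o(1)$. Once $\tau-\ln K-2\ln\ln K$ is large, narrow delayed pulses leave no appreciable gain for any fixed primitive combination matrix. Bounds at finite $\lambda$, upper bounds on the unconditional MSD of DRLS, and time-varying weights are not covered.
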